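# Optimal Contextual Pricing has a Long Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In contextual pricing, a seller learns a linear valuation by observing which prices are accepted. The known algorithms with regret of order $\log\log T$ keep every constraint they have observed, while those with a compact state have regret of order $\log T$. We determine the trade-off between these extremes. For deterministic sellers with $m\ge \mathrm{poly}(d,\log T)$ bits of memory in dimension $d\ge2$, the minimax regret is of order
$$d\,\frac{\log T}{\log m}+d\log\log T,$$
up to an additive $O(d\log d)$. In every fixed dimension $d\ge2$, optimal regret is therefore attainable if and only if the seller has $T^{\Omega(1/\log\log T)}$ bits. The memory requirement persists for randomized sellers whose state is visible to the adversary. It disappears for randomized sellers facing a sequence fixed in advance.

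## 1. Introduction

Contextual search is binary search for an unknown linear function. Its best-known form is contextual pricing. In each of $T$ rounds, a product with features $u_t\in\mathbb R^d$ arrives and a seller posts a price. The buyer accepts if the price is at most $\langle u_t,\theta\rangle$. The two kinds of error have very different costs: a low price loses only the difference, whereas a high price loses the whole sale.

In one dimension, Kleinberg & Leighton (2003) showed that the optimal regret is $\Theta(\log\log T)$. Their seller stores a few numbers. In higher dimensions, algorithms fall into two families.

- The first keeps a summary of the past. The ellipsoid method of Cohen et al. (2020) is the main example, with regret $O(d^2\log T)$.
- The second keeps the entire set of parameters consistent with the observations. This gives regret $O(d\log(dT))$ (Lobel et al., 2018), $O(d^4\log\log(dT))$ (Paes Leme & Schneider, 2018) and $O(d\log\log T+d\log d)$ (Liu et al., 2021).

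The exponential improvement in $T$ has thus come with a state that grows as observations accumulate. As far as we know, it has remained open whether this is necessary, even in the plane. Memory lower bounds for convex optimization (Marsden et al., 2022; Blanchard, 2024) do not decide the matter, since they concern memory too small to hold one ellipsoid. This leads to our question:

> *How much of the past must a seller remember in order to price optimally?*

Our approach comes from continual learning. Knoblauch et al. (2020) represent each task by the set of parameters that satisfy it, and a history by the intersection of these sets. They then use future tasks as probes. If a learner confuses two different intersections, a task aimed at their difference exposes the confusion. Quantitative memory bounds for continual learning were later proved by Chen et al. (2022).

Pricing has the same set structure, with one obstacle: a seller can answer any probe safely by posting a low price. We show that a forgetful seller must either keep doing so for a long time or risk a rejection that teaches it little. Our contributions are as follows.

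1. We prove that a deterministic seller with $m$ bits has regret $\Omega(d\log T/\log(m+\log T))$ (Lemma 2; Theorem 1).
2. We give a seller that matches this bound by keeping a limited number of constraints (Theorem 2; Corollary 1).
3. We extend the lower bound to randomized sellers with visible memory (Theorem 3).
4. We show that against a fixed sequence, a randomized seller attains regret $O(d^2\log\log T)$ with $\mathrm{poly}(d,\log T)$ bits (Theorem 4).

Sections 2 and 3 set up the problem and the memory model. Section 4 reduces the lower bounds to the geometry of a disk. Section 5 states the results with proof sketches, and Section 6 discusses their meaning for algorithm design. The Appendix contains the complete proofs.

## 2. Preliminaries

Logarithms are to base 2, $|\cdot|$ is the Euclidean norm, and $\Theta$ is the unit ball of $\mathbb R^d$. Throughout, $d\ge2$ and $T\ge256d^3$.

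**Definition 1 (Contextual pricing).** An instance consists of $\theta\in\Theta$ and contexts $u_1,\dots,u_T$ with $|u_t|\le1$ and values $v_t=\langle u_t,\theta\rangle\ge0$. In round $t$, the seller sees $u_t$, posts $p_t\ge0$ and observes $\sigma_t=\mathbf 1\{p_t\le v_t\}$. The round is a *sale* if $\sigma_t=1$ and a *rejection* otherwise. The regret is
$$\sum_{t=1}^T(v_t-\sigma_tp_t).$$

**Definition 2 (Knowledge set).** Let $\mathrm{Sat}_t$ be the set of parameters in $\Theta$ that would produce the outcome $\sigma_t$ for $(u_t,p_t)$. The knowledge set is $\mathrm{Sat}_{1:t}=\bigcap_{i\le t}\mathrm{Sat}_i$.

**Remark 1.** The notation is that of Knoblauch et al. (2020), with rounds in place of tasks. We use their viewpoint, but none of our proofs relies on their theorems.

## 3. Bounded Memory & Optimality

We charge the seller only for what it carries from one round to the next.

**Definition 3 (Seller with $m$ bits).** A deterministic seller with $m$ bits has a fixed initial state $s_0$, states $s_t\in\{0,1\}^m$, and rules
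$$p_t=\pi_t(s_{t-1},u_t),\qquad s_t=\varphi_t(s_{t-1},u_t,\sigma_t).$$
We write $R(d,T,m)$ for the infimum of the worst-case regret over all such sellers.

**Remark 2.** The rules are arbitrary functions and may depend on $t$, $T$ and $d$. The seller therefore has a free clock and unlimited computation within a round. Its state need not describe a set of parameters.

**Definition 4 (Optimality).** For fixed $d$, a family of sellers indexed by $T$ is *optimal* if its worst-case regret is $O(\log\log T)$.

**Definition 5 (Randomized sellers).** A randomized seller may use fresh coins in both rules. Any coins it keeps count towards its $m$ bits. An *oblivious* adversary fixes $\theta$ and all contexts in advance. An *observing* adversary fixes $\theta$ in advance, but chooses $u_t$ after seeing the past, including $s_{t-1}$.

**Remark 3.** The observing adversary is modelled on the white-box adversary of Ajtai et al. (2022). If the state is a function of past contexts, prices and outcomes, it is simply an adaptive adversary. For deterministic sellers, the two adversaries are equally powerful.

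## 4. A Planar Idealization

For the lower bounds, it suffices to study a two-dimensional parameter known to lie in a disk. The full problem contains many independent copies of this one, which we call *blocks*.

**Lemma 1.** There are an integer $n\in[d/4,d]$, disks $D_1,\dots,D_n\subset\mathbb R^2$ of radius $1/(4\sqrt n)$, and constants $\alpha$ and $\beta\ge1/2$ with the following properties. Every choice of points $z_j\in D_j$ defines a parameter $\theta\in\Theta$. For every block $j$ and every unit vector $e$ in the first quadrant, there is a context whose value is $\alpha+\beta\langle e,z_j\rangle\ge1/8$ for all such choices.

*Proof.* For $d=2$, take $n=1$, centre $D_1$ at $(1/2,1/2)$, and let $\theta=z_1$ and $u=e$.

For $d\ge3$, take $n=\lfloor(d-1)/2\rfloor$ and centre all disks at the origin. Let $\theta=(1/2,z_1,\dots,z_n)$, padded with a zero if necessary. The context has first coordinate $1/2$, has $e/2$ in block $j$, and is zero elsewhere. Its value is $1/4+\langle e,z_j\rangle/2\ge1/8$. ∎

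**Definition 6 (Depth).** Fix a block $j$, a disk $D\subseteq D_j$ with centre $c$ and radius $r$, and a direction $e$. The *depth* of a point $z\in D$ is $1+\langle e,z-c\rangle/r\in[0,2]$. The depth of a price $p$ is the number $x$ for which $p=\alpha+\beta(\langle e,c\rangle+r(x-1))$.

A sale occurs exactly when the price is no deeper than the true point. It costs at least $r/2$ times the difference in depth. A rejection costs at least $1/8$.

**Definition 7 (Caps).** Set
$$N=2(m+\lceil\log T\rceil+1),\qquad \gamma=\frac1{4N^2}.$$
For $i=1,\dots,N$, let $e_i$ be the unit vector at angle $i\pi/(2N)$. The *cap* $C_i$ consists of the points of $D$ with depth less than $\gamma$ in direction $e_i$.

**Remark 4.** The caps are disjoint. A common point of $C_i$ and $C_j$ would imply $|e_i+e_j|>2(1-\gamma)$. For $i\ne j$, however, $|e_i+e_j|\le2\cos(\pi/(4N))\le2(1-\gamma)$. Each cap contains a disk of radius $\gamma r/3$.

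## 5. Main Results

For deterministic sellers in a fixed dimension, we establish that

1. optimality requires $T^{\Omega(1/\log\log T)}$ bits, and
2. this many bits suffice.

We then examine what randomization changes.

The first claim rests on the following lemma. Fix a deterministic seller, a history and a disk $D$. Call a sequence of indices in $\{1,\dots,N\}$ *timid* if, when the corresponding contexts are presented next and every price is accepted, all prices have depth at most $\gamma$. Such a sequence leaves intact every cap whose index it does not contain. The intact caps will serve as probes.

**Lemma 2.** Suppose that at least $\tau$ rounds remain. Then at least one of the following holds.

- **(a)** There is a timid sequence of length $\tau$.
- **(b)** There are a timid sequence of length less than $\tau$ and an index $i$ absent from it such that, after this sequence, the price for $e_i$ has depth greater than $\gamma$.

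*Proof.* Suppose that (b) fails. We maintain a family of subsets $A\subset\{1,\dots,N\}$ of size $N/2$. After $\ell$ steps, each remaining $A$ carries a timid sequence of length $\ell$ with entries in $A$. Initially, all such sets are present with empty sequences.

In one step, group the sets by the seller's state at the end of their sequences. Discard each set that is alone in its group. This removes at most $2^m$ sets.

Every other $A$ shares its state with some $A'\ne A$. Choose $i\in A\setminus A'$. The index $i$ is absent from the sequence of $A'$, so the price for $e_i$ in the shared state has depth at most $\gamma$. Appending $i$ to the sequence of $A$ therefore keeps it timid.

At most $T2^m$ sets are discarded in $\tau$ steps. Since $\binom N{N/2}\ge2^{N/2}>T2^m$, some set remains. ∎

**Remark 5.** The shared state is the confusion of two knowledge sets, and $e_i$ is the probe aimed at their difference. Here the probe keeps the price low, and it can be used again in the next round. Related counting arguments appear in lower bounds for finding duplicates and missing items in streams (Tarui, 2007; Stoeckl, 2023).

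### 5.1 Memory Requirements

**Theorem 1.** For every $m$,
$$R(d,T,m)\ \ge\ \max\left\{\frac{d\log T}{320\log(m+\log T)},\ \ \frac d{32}\Big(\log\log T-\log\log(10^4d)\Big)\right\}.$$

*Proof sketch.* Apply Lemma 2 with $\tau\approx1/r$. In case (a), the low prices add up to constant regret. In case (b), we reject the last price, which also costs a constant. In either case, a disk of radius $r/O(N^2)$ remains consistent with everything observed. We can repeat this about $\log T/\log N$ times in each block. The second term is the argument of Kleinberg & Leighton (2003), which we include to fix its normalization. ∎

**Example 1.** Suppose that a deterministic seller stores an ellipsoid, using polylogarithmic precision. For fixed $d\ge2$, its regret is $\Omega(\log T/\log\log T)$, regardless of how it chooses prices and updates. The same holds if it also stores polylogarithmically many observations at that precision. On the line, by contrast, $O(\log T)$ bits suffice for optimality.

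### 5.2 A Matching Seller

**Theorem 2.** For every $k\ge\max\{d,4\}$, there is a deterministic seller with $O(kd^4\log^2T)$ bits and regret
$$O\left(d\,\frac{\log T}{\log k}+d\log\log T+d\log d\right).$$

*Proof sketch.* The seller keeps one polytope for each of about $\log\log T$ precisions. It prices at a low quantile $\eta$ of the relevant polytope. A rejection then multiplies the volume by $O(\eta)$, and a sale removes a fraction $\Omega(\eta)$.

Among $O(d^3/\eta)$ constraints, there is always one whose deletion gives back only part of this progress. The seller can therefore afford quantiles as low as $1/k$, at which a rejection reveals $\Omega(\log k)$ bits. ∎

The doubly exponential precisions and the unbalanced cuts follow Kleinberg & Leighton (2003), Paes Leme & Schneider (2018) and Liu et al. (2021). Deleting unimportant constraints is familiar from the cutting-plane method of Vaidya (1996).

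**Corollary 1.** There are absolute constants $c,C>0$ such that, for $m\ge(d\log T)^C$,
$$c\rho-Cd\log d\ \le\ R(d,T,m)\ \le\ C(\rho+d\log d),\qquad \rho=d\,\frac{\log T}{\log m}+d\log\log T.$$
For fixed $d\ge2$, an optimal family of deterministic sellers with $m=m(T)$ bits exists if and only if $\log m=\Omega(\log T/\log\log T)$.

*Proof.* Combine Theorem 1 with Theorem 2 for $k=\sqrt m$. ∎

### 5.3 The Role of Randomness

A seller might try to escape Lemma 2 by posting deep prices only occasionally, at random. This does not help if the adversary knows its state.

**Theorem 3.** There is an absolute constant $c>0$ such that, for every randomized seller with $m$ bits, some observing adversary forces expected regret at least
$$\frac d{1024}\left\lfloor\frac{c\log T}{\log(m+d\log T)}\right\rfloor.$$

*Proof sketch.* Place a small candidate disk at a random depth in every cap. No state has price distributions tuned to half of these depths. The adversary presents a direction to which the current state is not tuned. A price that reaches the candidate is then likely to pass it entirely. ∎

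The situation changes if the adversary cannot react to the seller.

**Theorem 4.** There is a randomized seller with $O(d^5\log^2T)$ bits whose expected regret against every oblivious adversary is $O(d^2\log\log T)$.

*Proof sketch.* The seller guesses a narrow range of directions that will occur frequently. It raises prices slowly within that range and posts safe prices elsewhere. A wrong guess costs only a few small discounts. ∎

## 6. Implications for Pricing Algorithms

### 6.1 Memory as a Limit on Caution

Doubly logarithmic regret comes from raising prices in very small steps. On the line, one number records all these steps. In the plane, small steps in different directions remove disjoint caps, and each must be remembered separately. Theorems 1 and 2 say that a deterministic seller with $m$ bits can make reliable use of steps of relative size $1/\mathrm{poly}(m)$, and no smaller.

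### 6.2 Stored Constraints versus Summaries

The seller of Theorem 2 stores only rounded versions of past constraints. It is thus a replay method in the language of continual learning. By Corollary 1, no deterministic sketch or parametric summary of the same size improves on it by more than a constant factor and an additive $O(d\log d)$.

### 6.3 Pricing Loss versus Symmetric Loss

The memory requirement is caused by the asymmetry of pricing. For the loss $|v_t-p_t|$, the total loss can be bounded independently of $T$ (Paes Leme & Schneider, 2018; Cosson et al., 2026). Remark 6 in the Appendix shows that $\mathrm{poly}(d,\log T)$ bits suffice for such a bound.

## 7. Conclusion

We treated the history of a seller as an intersection of sets and used future contexts to probe what it has forgotten. This gave the minimax regret of deterministic contextual pricing for all memory budgets above $\mathrm{poly}(d,\log T)$, up to constant factors and an additive $O(d\log d)$.

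Our sellers use exact volumes and make no claim to computational efficiency. We also leave open the case of a randomized seller facing an adaptive adversary who sees its prices but not its memory.

## References

Ajtai, M., Braverman, V., Jayram, T. S., Silwal, S., Sun, A., Woodruff, D., and Zhou, S. The white-box adversarial data stream model. *PODS*, 2022.

Bárány, I., Katchalski, M., and Pach, J. Quantitative Helly-type theorems. *Proceedings of the AMS*, 1982.

Blanchard, M. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. *FOCS*, 2024.

Chen, X., Papadimitriou, C., and Peng, B. Memory bounds for continual learning. *FOCS*, 2022.

Cohen, M., Lobel, I., and Paes Leme, R. Feature-based dynamic pricing. *Management Science*, 2020.

Cosson, R., Fusco, F., Gupta, A., Leonardi, S., Paes Leme, R., and Russo, M. Contextual search and bilateral trade with a trace-square-root potential. arXiv:2611.09615, 2026.

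Kleinberg, R. and Leighton, T. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. *FOCS*, 2003.

Knoblauch, J., Husain, H., and Diethe, T. Optimal continual learning has perfect memory and is NP-hard. *ICML*, 2020.

Liu, A., Paes Leme, R., and Schneider, J. Optimal contextual pricing and extensions. *SODA*, 2021.

Lobel, I., Paes Leme, R., and Vladu, A. Multidimensional binary search for contextual decision-making. *Operations Research*, 2018.

Marsden, A., Sharan, V., Sidford, A., and Valiant, G. Efficient convex optimization requires superlinear memory. *COLT*, 2022.

Paes Leme, R. and Schneider, J. Contextual search via intrinsic volumes. *FOCS*, 2018.

Reisner, S., Schütt, C., and Werner, E. Dropping a vertex or a facet from a convex polytope. *Forum Mathematicum*, 2001.

Schneider, R. *Convex Bodies: The Brunn–Minkowski Theory*. Cambridge University Press, second edition, 2014.

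Stoeckl, M. Streaming algorithms for the missing item finding problem. *SODA*, 2023.

Tarui, J. Finding a duplicate and a missing item in a stream. *TAMC*, 2007.

Vaidya, P. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 1996.

## A. Proofs: Optimal Pricing has a Long Memory

### A.1 A single stage

**Lemma 3.** Fix a deterministic seller, a history and a disk $D\subseteq D_j$ of radius $r$. Suppose that at least $\tau=\lceil1/r\rceil$ rounds remain. For each of the choices
$$r'=\frac r{12N^2}\qquad\text{and}\qquad r'=\frac{r^2}{24},$$
there are a continuation of at most $\tau$ rounds in block $j$ and a disk $D'\subset D$ of radius $r'$ with the following property. All points of $D'$ produce the same outcomes on the continuation, and each gives regret at least $1/8$ on it.

*Proof.* Suppose that we obtain $\tau$ sales whose prices all have depth at most $1/4$. Points in the concentric disk of radius $r/2$ have depth at least $1/2$ in every direction. They are consistent with these sales and give regret at least $\tau r/8\ge1/8$. Any subdisk of radius $r'$ then works.

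*First choice of $r'$.* Apply Lemma 2. Case (a) has just been covered. In case (b), accept the timid sequence and reject the price for $e_i$.

Consider a point of $C_i$. By Remark 4, its depth is at least $\gamma$ in every direction of the timid sequence, so it is consistent with those sales. Its depth in direction $e_i$ is less than $\gamma$, so it is consistent with the rejection. Finally, $C_i$ contains a disk of radius $\gamma r/3=r'$.

*Second choice of $r'$.* Present one direction repeatedly, and let $\delta=1/(4\tau)\ge r/8$. Let $b$ be the maximum of zero and the depths accepted so far in this stage. If the next price has depth at least $b+\delta$, reject it and stop. Otherwise, accept it.

Throughout, $b\le\tau\delta=1/4$, so the case of $\tau$ sales is covered above. After a rejection, all points with depth in $[b,b+2\delta/3]$ are consistent. They include a disk of radius $\delta r/3\ge r^2/24$. ∎

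### A.2 Proof of Theorem 1

Process the blocks one after another. In each block, start with radius $r_0=1/(4\sqrt n)$ and apply Lemma 3 as long as $r\ge4n/T$.

The radii at least halve, and a stage takes at most $2/r$ rounds. Each block therefore takes at most $T/n$ rounds. Fill any remaining rounds with the zero context.

Choose $\theta$ from the final disks. The disks in each block are nested, and a context involves only one block. Hence this $\theta$ produces all the prescribed outcomes, and each stage contributes regret at least $1/8$.

With the first choice of $r'$, the number of stages per block is at least
$$\frac{\log\big(T/(16n^{3/2})\big)}{\log(12N^2)}\ \ge\ \frac{\log T}{10\log(m+\log T)}.$$
Here we used $T\ge256d^3$, $N\le4(m+\log T)$ and $\log T\ge11$. The last two imply $12N^2\le(m+\log T)^5$.

With the second choice, the radius after $\ell$ stages is $24(96\sqrt n)^{-2^\ell}$. This is at least $4n/T$ whenever $(96\sqrt d)^{2^\ell}\le\sqrt T$. The number of stages per block is therefore at least $\log\log T-\log\log(10^4d)$.

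Multiplying both counts by $n/8\ge d/32$ proves the theorem. ∎

## B. Proofs: A Matching Seller

### B.1 Two geometric facts

For a convex body $P$, write
$$\mathrm{wd}(P,u)=\max_{x\in P}\langle u,x\rangle-\min_{x\in P}\langle u,x\rangle.$$

**Lemma 4.** For $u\ne0$, a slab $\{x:q\le\langle u,x\rangle\le q+\delta\}$ contains at most a fraction $d\delta/\mathrm{wd}(P,u)$ of the volume of $P$.

*Proof.* By scaling, assume that $|u|=1$. Take a section orthogonal to $u$ with $(d-1)$-dimensional volume $A$. The cones joining it to a highest and a lowest point of $P$ lie in $P$ and have total volume $A\,\mathrm{wd}(P,u)/d$. Thus $A\le d\,\mathrm{vol}(P)/\mathrm{wd}(P,u)$. Integrate over the slab. ∎

The next lemma concerns a question studied by Reisner et al. (2001). We need polynomial dependence on $d$, and obtain it with a selection argument in the style of Bárány et al. (1982). The proof uses two classical facts (Schneider, 2014):

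- If the centroid of a convex body $P$ is the origin, then $-P\subseteq dP$.
- For a convex body $P$, the function $t\mapsto\mathrm{vol}\{x\in P:\langle y,x\rangle\le t\}$ is log-concave.

**Lemma 5.** Let $0<\eta\le1/4$. Suppose that a full-dimensional polytope $P$ is the intersection of a cube with a list of at least $11d^3/\eta$ half-spaces. Then deleting some member of the list multiplies the volume by at most $1+\eta/4$.

*Proof.* If some member is redundant, delete it. Otherwise, the members define distinct facets.

Move the centroid to the origin and write all constraints, including those of the cube, as $\langle y_j,x\rangle\le1$. The polar of $P$ is the convex hull of the $y_j$. Since $-P\subseteq dP$, this hull contains every $-y_j/d$.

Choose $d$ of the vectors with maximal absolute determinant, and call them $y_1,\dots,y_d$. By Cramer's rule, every $y_j$ is a linear combination of these with coefficients in $[-1,1]$. By Carathéodory's theorem, each of $-y_1/d,\dots,-y_d/d$ is a convex combination of at most $d+1$ of the $y_j$. Let $J$ contain $1,\dots,d$ and all indices used in these convex combinations. Then $|J|\le3d^2$.

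A point $x$ satisfying the constraints in $J$ has $-d\le\langle y_i,x\rangle\le1$ for $i\le d$. Consequently,
$$\langle y_j,x\rangle\le d^2\qquad\text{for every }j.\tag{1}$$

The cones from the origin over the facets partition $P$. At least $8d^3/\eta$ members of the list lie outside $J$. One of them, say $j$, therefore has a cone of relative volume $\omega\le\eta/(8d^3)$.

Let $P'$ be the polytope with constraint $j$ deleted, and set
$$V(t)=\mathrm{vol}\{x\in P':\langle y_j,x\rangle\le t\}.$$
Then $V(1)=\mathrm{vol}(P)$, and $V(d^2)=\mathrm{vol}(P')$ by (1). The left derivative of $V$ at $1$ is the area of facet $j$ divided by $|y_j|$, which equals $d\omega V(1)$. Log-concavity gives
$$V(d^2)\le V(1)e^{d^3\omega}\le V(1)e^{\eta/8}\le V(1)(1+\eta/4).\qquad∎$$

### B.2 The seller

Set $w_0=1$ and $w_i=2^{-2^i}$ for $i\ge1$. Let $L$ be the first index with $w_L\le1/T$, so that $2^L\le2\log T$. For $i=1,\dots,L$, define
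$$\eta_i=\max\Big\{\frac1k,\ \min\big\{\tfrac14,\sqrt{w_{i-1}}\big\}\Big\},\qquad \delta_i=\frac{\eta_iw_i}{2d}.$$
Note that $w_i\le\eta_i\le1/4$.

Level $i$ stores a list of half-spaces, initially empty. Their intersection with $[-2,2]^d$ is the polytope $P_i$.

To *record $\langle u,x\rangle\ge q$ with slack $\delta$* means to append a half-space $H$ such that, within the cube,
$$\{x:\langle u,x\rangle\ge q-\delta/2\}\ \subseteq\ H\ \subseteq\ \{x:\langle u,x\rangle\ge q-\delta\}.$$
We obtain $H$ by rounding the coefficients of $\langle u,x\rangle\ge q-3\delta/4$ to accuracy $\delta/(8d+4)$. This takes $O(d\log(d/\delta))$ bits for the thresholds used below. Reverse inequalities are recorded symmetrically. If $\theta$ satisfies the original inequality, then $H$ contains the ball of radius $\delta/2$ around $\theta$.

On context $u$, the seller proceeds as follows.

1. Let $i$ be the first level with $\mathrm{wd}(P_i,u)>w_i$, and call it *active*. If there is none, set $i=L+1$.
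2. If $i=1$, set $a=0$. Otherwise, set $a=\max\{0,\min_{x\in P_{i-1}}\langle u,x\rangle\}$. If $i=L+1$, post $a$ and end the round.
3. Let $q$ be the $\eta_i$-quantile of $\langle u,x\rangle$ under the uniform distribution on $P_i$. Post $\max\{a,q\}$.
4. At level $i$, record $\langle u,x\rangle\ge q$ after a sale and $\langle u,x\rangle\le q$ after a rejection, with slack $\delta_i$.
5. If this level's list now has at least $11d^3/\eta_i$ members, delete one as in Lemma 5.

### B.3 Proof of Theorem 2

**Invariant.** Each $P_i$ contains the ball of radius $\delta_i/2$ around $\theta$. This holds initially. If it holds before a round with value $v$, then
$$v-w_{i-1}\le a\le v.\tag{2}$$
A sale implies $v\ge q$. A rejection implies that the price was $q$, and hence that $v<q$. The recorded inequality is therefore true of $\theta$. Deletion only enlarges $P_i$, so the invariant is preserved.

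Since $\delta_i\ge w_i^2/(2d)$, the ball contains a cube of side $w_i^2/(2d^{3/2})$. Over the whole run, $\log\mathrm{vol}(P_i)$ can thus fall by at most
$$\Lambda_i=d\,(2^{i+2}+2\log d).\tag{3}$$

**Progress.** When level $i$ is active, Lemma 4 shows that the slack affects at most a fraction $\eta_i/2$ of its volume. Including a possible deletion, a sale multiplies the volume by at most
$$(1-\eta_i/2)(1+\eta_i/4)\le1-\eta_i/4.$$
A rejection multiplies it by at most
$$(3\eta_i/2)(1+\eta_i/4)\le2\eta_i\le\sqrt{\eta_i}.$$
By (3), level $i$ has at most $4\Lambda_i/\eta_i$ sales and at most $2\Lambda_i/\log(1/\eta_i)$ rejections.

**Regret.** By (2), a sale at level $i$ costs at most $w_{i-1}$. Since $w_{i-1}/\eta_i\le4\sqrt{w_{i-1}}$, these sales cost in total at most
$$16\sum_{i\ge1}\Lambda_i\sqrt{w_{i-1}}=O(d\log d).$$
Each rejection costs at most one. Since $\log(1/\eta_i)\ge\min\{\log k,2^{i-2}\}$ and $k\ge d$, the number of rejections is at most
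$$2\sum_{i=1}^L\Lambda_i\Big(\frac1{\log k}+2^{2-i}\Big)=O\Big(\frac{d\,2^L}{\log k}+dL+d\log d\Big).\tag{4}$$
Rounds with no active level cost at most $1/T$ each. Substituting $2^L\le2\log T$ gives the regret bound.

**Memory.** There are $L$ lists. Each has $O(kd^3)$ members, and each member takes $O(d\log T)$ bits. ∎

**Remark 6.** For the symmetric loss, use $\eta_i=1/4$ at every level. Whenever $q>a+w_{i-1}$, post $a$ and record $\langle u,x\rangle\le q$, which is valid by (2). Level $i$ is then active $O(\Lambda_i)$ times and loses at most $w_{i-1}$ each time. The total loss is $O(d\log d)$, using $O(d^4\log^2T)$ bits.

## C. Proofs: Randomized Sellers

### C.1 Proof of Theorem 3

We run $S\le\log T$ stages in each block, with $S$ chosen at the end. Set
$$K=\lceil16\log(T+1)\rceil,\qquad h=\frac\gamma K,\qquad \kappa=\frac1{48Nd\log T}.$$
Consider a stage that begins with a disk $D$ of radius $r$.

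**Choosing the depths.** Fix a round $t$, a state $s$ and an index $i$. Let $f(\ell)$ be the probability that the price for $e_i$ has depth greater than $\ell h$. Call $\ell\in\{1,\dots,K\}$ *steep* for $(t,s,i)$ if
$$f(\ell-1)>2f(\ell)+1/T.$$
The non-increasing function $f+1/T$ more than halves at each steep value. There are therefore at most $\log(T+1)\le K/16$ such values.

Draw $\ell_1,\dots,\ell_N$ independently and uniformly from $\{1,\dots,K\}$. For fixed $(t,s)$, the probability that at least $N/2$ of them are steep for their indices is at most $2^N16^{-N/2}=2^{-N}$. Since $2^N>T2^m$, some choice has fewer than $N/2$ steep values for every $(t,s)$. Fix the first such choice.

**Choosing the next disk.** Let $E_i$ be the disk of radius $hr/3$ whose centre lies at depth $(\ell_i-1/2)h$ on the diameter of $D$ parallel to $e_i$. Its depths in that direction lie in $[(\ell_i-5/6)h,(\ell_i-1/6)h]$, so $E_i\subset C_i$.

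Draw an index $I$ uniformly. Draw a point uniformly from the disk concentric with $E_I$ of half its radius. The next disk $D'$ has this point as its centre and has radius $\kappa hr/3$.

None of these choices depends on the seller's coins. All disks can thus be drawn in advance, and we build $\theta$ from the centres of the final ones.

**Choosing the contexts.** At the start of a stage, no index is retired. In each round, present the first unretired index $i$ for which $\ell_i$ is not steep in the current round and state. Retire $i$ if its price has depth greater than $(\ell_i-1)h$.

End the stage at the first rejection, after $N/2$ retirements, or after $\tau=N+\lceil2/(rh)\rceil$ rounds. Until then, an eligible index always exists.

In a round without a retirement, every point of $\bigcup_jE_j$ is deeper than the price by at least $h/6$. Such a round is a sale and costs at least $rh/12$. Call a stage *costly* if it contains a rejection or lasts $\tau$ rounds. A costly stage has regret at least $1/8$.

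**An idealized run.** Suppose for now that the outcomes of each stage are computed from the centre of its next disk $D'$. Condition on the run up to the start of a stage and on $D$. Then $D'$ still has the distribution described above.

Compare the stage with a reference run that uses the same coins but accepts every price. The reference run is independent of $D'$, and the two runs agree until the first rejection.

Let $X$ count the retirements in the reference run, and let $Y$ count those whose price has depth greater than $\ell_ih$. Since only non-steep indices are presented, summing over rounds gives
$$\mathbb EX\le2\,\mathbb EY+1.$$
There are two cases.

- If $\Pr(X=N/2)\ge1/2$, then $\mathbb EY\ge(N/4-1)/2\ge N/16$. With probability at least $1/16$, the index $I$ is among those counted by $Y$. The idealized stage then contains a rejection.
- Otherwise, the reference run lasts $\tau$ rounds with probability at least $1/2$. The idealized stage then does the same or contains a rejection.

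Every idealized stage is thus costly with probability at least $1/16$.

**The true run.** Each retirement in a reference run determines a line, consisting of the points whose value equals the price. A fixed line meets $D'$ with probability at most $8\kappa/\pi\le3\kappa$. By a union bound, the probability that some such line meets its stage's disk $D'$ is at most
$$nS\cdot\frac N2\cdot3\kappa\le\frac1{32}.$$
Outside this event, all points of each $D'$ produce the same outcomes in that stage. The idealized run is then the true run for $\theta$.

Each true stage is therefore costly with probability at least $1/32$. The expected regret is at least $nS/256\ge dS/1024$, and some fixed realization of the disks attains this bound.

**The horizon.** Put $Z=m+d\log T$. The quantities $n$, $S$, $N$, $1/h$ and $1/\kappa$ are bounded by fixed powers of $Z$. Each stage multiplies the radius by $\kappa h/3$. For $S\ge1$, the total number of rounds is therefore at most $Z^{C_0S}$, for an absolute constant $C_0\ge1$. Take $S=\lfloor\log T/(C_0\log Z)\rfloor$. If $S=0$, the claim is trivial. ∎

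### C.2 Proof of Theorem 4

Use the levels of Appendix B with $k=\max\{d,4\}$, and set $b_i=\lfloor2^i/(16d)\rfloor$.

Leave the levels with $b_i<\log(25d^2)$ unchanged. They satisfy $2^i=O(d\log d)$, so the calculation leading to (4) bounds their total regret by $O(d^2)$.

At every other level, replace steps 3–5 by the following procedure. Write $\varepsilon=2^{-b_i}$, so that $w_i\le\varepsilon\le1/(25d^2)$.

**Cells.** For a context $u$ that activates level $i$, define
$$g_u(x)=\frac{\langle u,x\rangle-\min_{y\in P_i}\langle u,y\rangle}{\mathrm{wd}(P_i,u)}.$$
This affine function maps $P_i$ onto $[0,1]$. Under the supremum norm on $P_i$, the affine functions form a normed space of dimension $d+1$. By the standard volume bound, its unit ball can be partitioned into $M\le(3/\varepsilon)^{d+1}$ cells of diameter at most $2\varepsilon$. Fix such a partition for each possible $P_i$.

**Trials.** A trial draws a cell uniformly and sets a counter $j=0$. It lasts for at most $M(1+1/\varepsilon)$ active rounds.

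If $g_u$ lies outside the chosen cell, post $a$. Otherwise, increase $j$ by one and post $\max\{a,q\}$, where
$$q=\min_{y\in P_i}\langle u,y\rangle+j\varepsilon\,\mathrm{wd}(P_i,u).$$
If this price is rejected, then
$$(j-3)\varepsilon\le g_u(\theta)\le j\varepsilon.$$
For $j>1$, the lower bound follows from the preceding sale in the same cell. For $j=1$, it is trivial. Record both bounds as inequalities for $\langle u,x\rangle$, with slack $\varepsilon w_i$, and start a new trial.

If the trial expires without a rejection, start a new one with $P_i$ unchanged.

**Rejections.** The polytope always contains the ball of radius $\varepsilon w_i/2$ around $\theta$, so (2) and (3) remain valid. By Lemma 4, a rejection multiplies its volume by at most $5d\varepsilon\le\sqrt\varepsilon$. The level therefore has at most $2\Lambda_i/b_i=O(d^2)$ rejections.

**Sales.** Use independent coins at different levels, and condition on all coins of the levels before $i$. Those levels evolve independently of level $i$. Since the adversary is oblivious, the set of rounds in which none of them is active is now fixed.

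At the start of a trial, the upcoming contexts that would activate the current $P_i$ are therefore determined before the cell is drawn. If fewer than $M(1+1/\varepsilon)$ of them remain, the trial either ends in a rejection or is the last one. Otherwise, some cell receives at least $1+1/\varepsilon$ of the next $M(1+1/\varepsilon)$ such contexts. Drawing that cell forces a rejection, because $g_u(\theta)\le1$.

Each trial thus ends in a rejection or is the last one with conditional probability at least $1/M$. The expected number of active rounds until the next rejection, or until the end, is at most
$$\frac{2M^2}{\varepsilon}\le\varepsilon^{-8d}\le\frac1{w_{i-1}}.$$
By (2), the sales in such a stretch cost at most one in expectation. There are $O(d^2)$ stretches per level. Summing over the $O(\log\log T)$ levels gives the regret bound.

**Memory.** The unchanged levels use $O(d^5\log^2T)$ bits. Every other level stores $O(d^2)$ half-spaces of $O(d\log T)$ bits each. Its cell index and two counters take a further $O(\log T)$ bits. ∎
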